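# Single-Culprit Backtracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic backtracking answers a conflict by erasing the value of one variable and keeping all the others. We ask which variable this should be, and measure the answer against the Lovász local lemma. Consider formulas with $n$ variables and $k$ literals per clause, in which each clause overlaps at most $D$ clauses, and let values be chosen at random. With a fixed variable order, erasing the most recent culprit can take exponential time when $D$ is only linear in $k$. Erasing a random variable of a violated clause takes at most $kn$ expected backtracks whenever $D\le 2^{2k/5}/21$, from every starting point. The same bound holds for Papadimitriou's random walk. The exponent in the bound on $D$ approaches the best possible as the domain size grows, and also for long Boolean clauses that are local in a grid. A rule that keeps one bit per variable succeeds under the full hypothesis of the local lemma. Neither of the two successful rules detects unsatisfiability on its own.

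## 1. Introduction

Suppose that you have nearly finished a large timetable, and that the entry you have just made breaks a regulation involving twenty entries. At least one of the twenty has to go. Which one?

A backtracking program removes the newest. When it runs out of alternatives for that entry, it turns to the newest of those responsible, and so on. Dynamic backtracking (Ginsberg, 1993) improves on this by erasing only the culprit, so that the rest of the timetable survives, but its culprit is still the most recent one. Ginsberg observed that older culprits could be erased just as easily, and asked how one should choose among them. He suggested favoring variables that share a constraint with the point of failure. Later systems have used this freedom in various ways (Ginsberg & McAllester, 1994; Prestwich, 2002; Coutelier, Hader, & Kovács, 2026).

To compare choices, we need problems that a good method ought to solve quickly. The local lemma (Erdős & Lovász, 1975) supplies them. It guarantees a solution whenever each constraint is unlikely to be violated and overlaps few others, even if the problem does not split into pieces. For clauses of length $k$, each clause may overlap as many as $2^k/e$ clauses.

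Moser (2009) and Moser and Tardos (2010) showed how to find such solutions: erase *all twenty* entries and choose them again at random. Their proofs depend on this wholesale erasure. If we erase only one, the other nineteen remain in a pattern already known to be dangerous, and that pattern can take part in any number of later conflicts.

We show that one erasure is nevertheless enough, provided that it is not always the newest. With values chosen at random, the results are these:

1. The most recent culprit can cost exponential time under a fixed variable order, even if each clause overlaps only $2k+20$ clauses.
2. A random culprit from the violated clause gives at most $kn$ expected backtracks if each clause overlaps at most $2^{2k/5}/21$ clauses. For domains of size $d\ge3$, with each constraint forbidding one $k$-tuple, the permitted overlap is $(d/(4\ln d))^k/21$. Problems with overlap $d^k$ can be unsolvable.
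3. If Boolean variables lie on a grid of fixed dimension and clauses have diameter polynomial in $k$, a random culprit tolerates overlap $2^{(1-\varepsilon)k}$ for large $k$.
4. A rule that remembers one bit per variable handles arbitrary constraints under the full local lemma condition.

The second and third results are the main ones. They apply to the random walk of Papadimitriou (1991), which flips one variable of a violated clause and underlies WalkSAT (Selman, Kautz, & Cohen, 1994). That walk is known to be fast on 2-CNF formulas and on sparse *random* formulas (Alekhnovich & Ben-Sasson, 2007; Coja-Oghlan & Frieze, 2014). I know of no earlier guarantee for it on *all* formulas of an overlap exponential in $k$.

Section 2 fixes notation. Section 3 treats recent culprits and Section 4 older ones. A small example is in Section 5, and Section 6 discusses the ideas involved and what remains open. The proofs are collected in an appendix.

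## 2. Preliminaries

**Definition 2.1** *A* problem *consists of $n$ variables with finite domains and $m$ constraints, each of which forbids some assignments to a nonempty set of variables. Two constraints* overlap, *written $C\sim C'$, if they share a variable; in particular $C\sim C$. The* degree *$D$ is the largest number of constraints that any one constraint overlaps.*

*A* nogood *is a constraint that forbids exactly one assignment to its variables. In a* $(k,d)$-problem, *every domain has size $d\ge2$ and every constraint is a nogood on $k\ge2$ variables.*

A $(k,2)$-problem is a $k$-CNF formula. We write $x\in C$ if $x$ is a variable of $C$, and $|C|$ for the number of such variables.

Let $p_C$ be the probability that a uniformly random assignment violates $C$. The local lemma says that there is a solution if some numbers $u_C\ge0$ satisfy

$$p_C\prod_{C'\sim C}(1+u_{C'})\le u_C\quad\text{for every }C. \tag{1}$$

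If $ep_CD\le1$ for every $C$, we can take $u_C=1/D$. Thus a $(k,d)$-problem is solvable if $D\le d^k/e$. Listing all the nogoods on $k$ variables gives an unsolvable problem with $D=d^k$.

**Algorithm 2.2 (Single-culprit backtracking)** *Given a problem, a culprit rule and a partial assignment $P$, repeat either of the following moves until $P$ is a solution:*

1. *Select an unassigned variable and give it a uniformly random value from its domain.*
2. *Select a constraint violated by $P$. Use the culprit rule to choose one of its variables, and erase that variable's value.*

A move of the second kind is a *backtrack*. There are at most $n$ more assignments than backtracks, so we count only the latter.

We call the procedure that makes the selections the *scheduler*. It may be randomized and may use everything that has happened so far, but it cannot see future random choices. Our upper bounds hold for every scheduler.

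Algorithm 2.2 keeps the direct erasure of dynamic backtracking, but differs from it in two respects. It may blame an old variable before the newest one has run out of values. It also stores no explanations, and so runs forever on an unsolvable problem. The usual remedy is to alternate its steps with those of a separate run of dynamic backtracking. The combination is complete, uses polynomial space, and at most doubles the number of steps.

## 3. Recent culprits

Let us recall how backjumping and dynamic backtracking operate (Ginsberg, 1993, Algorithms 3.3, 4.1 and 4.3). We use the plain elimination mechanism, which rules out a value if it would complete a nogood and gives the other variables of that nogood as the explanation.

When all values of a variable are eliminated, their explanations are merged, and the most recently assigned variable in the result is the culprit. Its value is erased and eliminated, and every explanation that mentions it is dropped. Backjumping also erases all later variables.

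**Proposition 3.1** *Fix $k\ge5$. Suppose that the plain elimination mechanism is used, and that values are drawn uniformly from those not eliminated. There are families of solvable $(k,2)$-problems of degree at most $2k+20$ for which the following hold with probability $1-o(1)$:*

1. *On the first family, with a certain fixed variable order, backjumping and dynamic backtracking make $2^{\Omega(n)}$ backtracks.*
2. *On the second, if the variables are first selected in a uniformly random order, dynamic backtracking makes $2^{\Omega(n^{1/(k+1)})}$ backtracks.*

In these problems, a few early values force a long series of others, which together switch on a hard unsolvable subproblem. The early values cannot be touched until that subproblem has been refuted. Hiding a hard formula behind an early choice is a known device (Alekhnovich, Hirsch, & Itsykson, 2005), and Baker (1994) describes other hazards of dynamic backtracking. The point here is that the trap exists far inside the range of the local lemma.

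## 4. Older culprits

The simplest alternative is to ignore age altogether.

**Definition 4.1** *The* random rule *chooses the culprit uniformly from the variables of the selected constraint.*

Papadimitriou's walk is a special case. Start with a complete Boolean assignment, reassign each culprit at once, and select the same constraint again if the old value comes back. The changes of value are then exactly the flips of the walk, and there are no more flips than backtracks.

**Theorem 4.2** *Consider a $(k,d)$-problem of degree $D$. Let $K>0$, put*

$$\beta=(1+dK)^{(1-1/d)/(1+K)},$$

*and suppose that $\gamma=\ln\big(\beta^k/(e^2D)\big)$ is positive. For every initial $P$ and every scheduler, the expected number of backtracks under the random rule is at most*

$$\frac{(1+k\ln d)\,n}{K\gamma}.$$

The parameter $K$ belongs to the analysis only. Two choices of it give:

**Corollary 4.3** *The random rule solves every $(k,2)$-problem with $D\le2^{2k/5}/21$ in at most $kn$ expected backtracks. For $d\ge3$, it solves every $(k,d)$-problem with $D\le(d/(4\ln d))^k/21$ in $O(kn\ln^2d)$ expected backtracks.*

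The second bound on $D$ is $d^{(1-o(1))k}$ as $d$ grows, so its exponent is asymptotically optimal. For Boolean problems, a different argument reaches the optimal exponent when neighborhoods grow slowly, as they do on a map. Distance between nogoods is measured in the graph whose edges are the overlaps.

**Theorem 4.4** *Let $0<\varepsilon<1$. Suppose that each nogood of a $(k,2)$-problem has at most $2^{(1-\varepsilon)k}$ nogoods within distance $\lceil16k/\varepsilon\rceil$. For every initial $P$ and every scheduler, the expected number of backtracks on any one nogood under the random rule is at most $16\min(n,k2^k)/\varepsilon$.*

**Corollary 4.5** *Fix $g$, $c$ and $0<\varepsilon<1$, and let $k$ be sufficiently large. Suppose that the variables of a $(k,2)$-problem are distinct points of $\mathbb Z^g$, that every nogood has diameter at most $k^c$, and that $D\le2^{(1-\varepsilon)k}$. Then the random rule makes $O(mn)$ expected backtracks, and $O(n)$ if $k$ is fixed.*

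If the rule is allowed a little memory, we need no restriction on the geometry or on the form of the constraints.

**Definition 4.6** *Under the* marking rule, *every newly assigned value is unmarked. If no variable of the selected constraint has a marked value, the values of all its variables are marked. The culprit is then any variable of the constraint whose value is marked.*

**Theorem 4.7** *Suppose that a problem satisfies (1) and that $P$ is initially empty. For every scheduler, the expected number of backtracks under the marking rule is at most $\sum_C|C|\,u_C$. If $ep_CD\le1$ for every $C$, it is at most $n$.*

The rule resembles the marking algorithms used for paging (Fiat et al., 1991). Once the rule is stated, the theorem follows by the argument of Moser and Tardos.

## 5. An example

Take four Boolean variables and the three nogoods

$$A=\{x=0,\,y=0,\,z=1\},\quad B=\{y=1,\,z=1,\,w=0\},\quad C=\{x=0,\,y=1,\,z=0\}.$$

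Here is one possible run of the marking rule, with marked values starred:

| $x$ | $y$ | $z$ | $w$ | violated | culprit |
|---|---|---|---|---|---|
| $0^*$ | $0^*$ | $1^*$ | | $A$ | $y$ |
| $0^*$ | $1$ | $1^*$ | $0$ | $B$ | $z$ |
| $0^*$ | $1$ | $0$ | $0$ | $C$ | $x$ |
| $1$ | $1$ | $0$ | $0$ | none | |

The first conflict needed three unlucky draws. The second needed two more, and the third only one. This is why we cannot treat every conflict as an event of probability $2^{-k}$. The marking rule avoids the difficulty by charging all three backtracks to the first conflict, the only one made up entirely of unmarked values.

The random rule could produce the same run, but it has no marks to charge. Suppose instead that someone had told us in advance that $C$ would shortly be violated. We could then have guessed that $y$ would be redrawn as 1 and $z$ as 0. Naming one conflict would have helped us to predict several random choices.

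## 6. Summary

### 6.1 Why it works

The proof of Theorem 4.2 develops this last observation. We record a random sample of the conflicts, about $K$ in every $k$. Each record costs about $\ln(eD)$ to describe. For each variable, we then bet that it will move toward the value it has in its next record.

A value involved in a conflict is $K$ times as likely to be recorded as to be redrawn, and the scheduler cannot alter these odds. Our bets therefore win a constant amount per backtrack, while the records cost only $(K/k)\ln(eD)$ per backtrack. A long run would let us compress random choices. This is a form of Moser's incompressibility argument; the new steps are to omit most of the conflicts and to accept imperfect predictions.

Theorem 4.4 uses an entropy inequality. If a region sustains its own conflicts, the identity of the selected nogood must carry almost $k$ bits of information, and a region with few nogoods cannot supply them. We prove this by following entropy under added noise, in the manner of Bakry and Émery (1985).

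The closest earlier results are those on partial resampling (Harris & Srinivasan, 2019) and on randomized backtracking (Achlioptas, Iliopoulos, & Sinclair, 2019). Both frameworks allow part of a constraint to be erased. Their criteria, however, draw their strength from the values actually erased, and one Boolean value does not provide the factor $2^{-k}$.

### 6.2 Future work

For general Boolean formulas, I have proved the exponent $2/5$ and not the exponent 1. The large-domain bound and Theorem 4.4 suggest that the random rule tolerates degree $2^{(1-o(1))k}$ on every formula, but neither proof gives this.

The successful rules also make no use of explanations, and gain completeness only by sharing time with another search. It would be interesting to know how much of the local lemma remains within reach if every backtrack must make progress in the sense of Ginsberg's termination proof.

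## A. Proofs

**Proposition 3.1** *The most recent culprit can be slow on problems of degree $2k+20$.*

**Proof.** The parity formulas on cubic expander graphs are unsolvable $(3,2)$-problems $H$ with $s$ variables, each in eight nogoods, whose resolution refutations all have $2^{\Omega(s)}$ steps (Urquhart, 1987; Ben-Sasson & Wigderson, 2001).

Add *chain* variables $x_1,\dots,x_N$, where $N=2(k-3)|H|$, and for $k\le i\le N$ add the nogood

$$\{x_{i-k+1}=0,\dots,x_{i-1}=0,\ x_i=1\}.$$

Divide the second half of the chain into blocks of $k-3$ consecutive variables, one for each nogood of $H$. Extend each nogood of $H$ by the assignment of 0 to its block. Call the resulting problem $F$. It has $n_0=\Theta(s)$ variables and is solved by setting the chain to 1.

A chain nogood overlaps at most $2k-1$ chain nogoods and three extended ones. An extended nogood overlaps at most $2k-4$ chain nogoods and 24 extended ones. So the degree is at most $2k+20$.

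Call an assignment to the chain *fatal* if it violates no chain nogood and its second half is zero. Restricting $F$ by a fatal assignment leaves exactly $H$. Each backtrack merges two explanations, which is one resolution step, and restriction does not lengthen a resolution derivation. Deriving a nogood contained in a fatal assignment therefore takes $2^{\Omega(s)}$ backtracks.

For the first claim, use $F$ and select $x_1,\dots,x_N$ first, in that order. The value 0 is never eliminated during this phase, so there is no backtrack. Each successive group of $k-1$ variables is all zero with conditional probability at least $2^{1-k}$. With probability $1-2^{-\Omega(s)}$ this happens somewhere in the first half, and the chain assignment is then fatal. Some chain variable must eventually be erased. The variables of $H$ are all more recent, so on the first such occasion the merged explanation contains only chain variables. It is a nogood contained in the fatal assignment.

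For the second claim, use $n_0^k$ disjoint copies of $F$, so that $n=n_0^{k+1}$. Call a copy *trapped* if $x_1,\dots,x_{k-1}$ are its first variables to be selected and all receive 0. These events are independent and have probability at least $(2n_0)^{1-k}$, so some copy is trapped with probability $1-o(1)$.

No solution extends these $k-1$ zeros, since they force the whole chain to zero. Dynamic backtracking erases only culprits, and explanations never mix copies. When the first of these zeros is erased, the merged explanation must therefore contain only variables among $x_1,\dots,x_{k-1}$. It is contained in the all-zero fatal assignment. □

The remaining proofs need a standard count (Cartier & Foata, 1969; Kolipaka & Szegedy, 2011), which we include for completeness.

A *trace* is a finite sequence of constraints, where two sequences are identified if they differ by exchanges of adjacent entries that do not overlap. For each variable, the order of the entries containing it is well defined. The *level* of an entry is the length of the longest subsequence that starts with it and in which each entry overlaps the next. A trace is *rooted at $C$* if its only entry of level 1 is $C$.

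**Lemma A.1** *Let $z_C,u_C\ge0$ satisfy $z_C\prod_{C'\sim C}(1+u_{C'})\le u_C$ for every $C$. Give each trace the product of $z_C$ over its entries as its weight. The traces rooted at $C$ have total weight at most $u_C$, and all traces together have weight at most $\prod_C(1+u_C)$.*

**Proof.** Let $I_j$ be the set of entries of level $j$. Its members do not overlap one another, and listing these sets in decreasing order of level recovers the trace. Also $I_{j+1}\subseteq\Gamma(I_j)$, where $\Gamma(I)$ is the set of constraints that overlap a member of $I$.

Write $z^I$ and $u^I$ for products over $I$. Let $g_r(I)$ be the total weight of all sequences $I=I_1,\dots,I_r$ of possibly empty sets with $I_{j+1}\subseteq\Gamma(I_j)$. Then $g_1(I)=z^I\le u^I$, and by induction

$$g_{r+1}(I)=z^I\sum_{J\subseteq\Gamma(I)}g_r(J)\le z^I\prod_{C'\in\Gamma(I)}(1+u_{C'})\le u^I.$$

Let $r\to\infty$. Taking $I=\{C\}$ gives the first claim, and summing over $I$ gives the second. □

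For the next two theorems, draw the next value of each unassigned variable in advance, either at the start or when the variable is erased. There is then always a complete assignment $\sigma$ extending $P$. A backtrack selects a nogood violated by $\sigma$ and redraws one of its variables. We condition on the initial $\sigma$ and on the scheduler's private random choices. The earlier culprits and values then determine whether there is another backtrack and which nogood it selects.

**Theorem 4.2** *If $\gamma>0$, the random rule makes at most $(1+k\ln d)n/(K\gamma)$ expected backtracks.*

**Proof.** We add records to the run, use them to define bets, and bound the winnings from above and below.

**Records** Divide the run into *ticks*. If $C$ is the currently selected nogood, a tick does one of the following:

- With probability $K/(K+k)$, it *records* $C$ and changes nothing else.
- With probability $k/(K+k)$, it performs the backtrack, giving a uniformly random $x\in C$ a uniformly random value $v$.

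The backtracks have the same distribution as before. Stop after $N$ ticks if the run has not ended earlier. Let $T$ be the number of backtracks made and $L^*$ the trace of recorded nogoods. Summing over ticks gives

$$\mathbb E|L^*|=\frac Kk\,\mathbb ET. \tag{2}$$

For values $u$ and $a$, put

$$h(u,a)=\frac{K\,[u=a]+1/d}{K+1},$$

where $[u=a]$ is 1 if $u=a$ and 0 otherwise. This sums to 1 over either argument. After the last tick, draw a final value $f^*_x$ for each variable $x$ from the distribution $h(\sigma_x,\cdot)$.

The *target* of $x$ at any moment is its value in the next recorded nogood that contains it, or $f_x^*$ if there is no such record. We claim that

$$\Pr(\text{the target of }x\text{ is }a\mid\text{the ticks so far})=h(\sigma_x,a). \tag{3}$$

Use backward induction on ticks. At the end, (3) holds by definition. A tick with $x\notin C$ neither records nor changes $x$. If $x\in C$, the tick records $x$, redraws $x$, or redraws another variable. A recorded nogood is violated, so it shows the current value of $x$. The probability in (3) is therefore

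$$\frac{K[\sigma_x=a]+\frac1d\sum_vh(v,a)+(k-1)h(\sigma_x,a)}{K+k}=h(\sigma_x,a).$$

This proves the claim.

**Bets** Fix any trace $L$ and any complete assignment $f$. If $x$ has appeared in $j$ records so far, let $a_x$ be its value in the $(j+1)$st entry of $L$ containing $x$, or $f_x$ if there is no such entry. Thus $a_x$ depends only on $L$, $f$ and the past. To a backtrack on $C$ that gives $x$ the value $v$, attach the factor

$$\rho=\frac1R\cdot\frac{h(v,a_x)}{h(\sigma_x,a_x)},\qquad R=\frac1k\sum_{y\in C}\frac1{d\,h(\sigma_y,a_y)},$$

where $\sigma$ is the assignment before the backtrack. The average of $\rho$ over the $kd$ pairs $(x,v)$ is 1. Hence the product $W(L,f)$ of these factors over the run has expectation 1.

**Upper bound** Put $z=1/(eD)$. Lemma A.1, with $u_C=1/D$, gives $\sum_Lz^{|L|}\le e^{m/D}$. A greedy choice finds at least $m/D$ pairwise disjoint nogoods, so $m/D\le n/k$. Since a sum of nonnegative terms is at least any one of them,

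$$\mathbb E\big[z^{|L^*|}W(L^*,f^*)\big]\le\sum_{L,f}z^{|L|}\,\mathbb EW(L,f)\le e^{n/k}d^n.$$

Jensen's inequality and (2) now give

$$\mathbb E\ln W(L^*,f^*)\le\frac Kk\ln(eD)\,\mathbb ET+\frac nk+n\ln d. \tag{4}$$

**Lower bound** When $(L,f)=(L^*,f^*)$, each $a_y$ is the target of $y$. Condition on all ticks up to and including a backtrack $(x,v)$. A backtrack does not change any target. By (3), applied just after it, $a_x$ has distribution $h(v,\cdot)$, and each other $a_y$ has distribution $h(\sigma_y,\cdot)$. It follows that

$$\mathbb E\ln\frac{h(v,a_x)}{h(\sigma_x,a_x)}=[v\ne\sigma_x]\,\frac K{K+1}\ln(1+dK).$$

The average of this over $v$ is $K\ln\beta$.

In the sum defining $R$, each term with $y\ne x$ has conditional expectation 1. The term with $y=x$ is at most $K+1$. Thus $\mathbb E\ln R\le\mathbb ER-1\le K/k$. This step uses only the individual distributions of the targets; they need not be independent. Summing over ticks,

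$$\mathbb E\ln W(L^*,f^*)\ge\Big(K\ln\beta-\frac Kk\Big)\mathbb ET. \tag{5}$$

Together, (4) and (5) give $(K/k)\,\gamma\,\mathbb ET\le n/k+n\ln d$. Let $N\to\infty$ and apply monotone convergence. □

**Corollary 4.3** *The bounds for $d=2$ and $d\ge3$.*

**Proof.** For $d=2$, take $K=3/2$, so that $\beta=2^{2/5}$. Since $21>e^3$, we have $\gamma\ge1$, and $\frac23(1+k\ln2)\le k$.

For $d\ge3$, take $K=1/\ln d$. Then

$$\ln\beta\ge\Big(1-\frac1d\Big)\Big(1-\frac1{\ln d}\Big)\ln\frac d{\ln d}\ge\ln\frac d{\ln d}-1-\frac{\ln d}d\ge\ln\frac d{4\ln d},$$

and again $\gamma\ge1$. □

**Theorem 4.4** *Under the growth condition, the random rule makes at most $16\min(n,k2^k)/\varepsilon$ expected backtracks on each nogood.*

**Proof.** Stop the run after at most $N$ backtracks. Let $t_C$ be the expected number made on $C$, and let $t(S)=\sum_{C\in S}t_C$. Write $\partial S$ for the set of nogoods outside $S$ that overlap a member of $S$. The argument rests on the following lemma.

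**Lemma A.2** *If $|S|\le2^{(1-\varepsilon)k}$ and $Y$ is the set of variables occurring in $S$, then*

$$\varepsilon\,t(S)\le8\big(|Y|+t(\partial S)\big).$$

**Proof.** We may assume that $t(S)>0$. All sums over $C$ below run over those members of $S$ with $t_C>0$.

We work on the cube $\{0,1\}^Y$. Let $\sigma^x$ be $\sigma$ with $x$ flipped. For functions $f$ and $g$ on the cube, put

$$\mathcal E_x(f,g)=\sum_{\{\sigma,\sigma^x\}}\big(f(\sigma)-f(\sigma^x)\big)\big(g(\sigma)-g(\sigma^x)\big),$$

where each edge in direction $x$ is counted once. Let $\nu_C(\sigma)$ be the expected number of backtracks on $C$ made when the assignment to $Y$ is $\sigma$. Then $\nu_C$ has total mass $t_C$ and is supported on assignments that violate $C$.

Suppose that $\varphi$ changes by at most $\ell$ along every edge. The total expected change in $\varphi$ caused by backtracks on $C$ is $-\frac1{2k}\sum_{x\in C}\mathcal E_x(\nu_C,\varphi)$. A backtrack on $\partial S$ changes $\varphi$ by at most $\ell$, and backtracks outside $S\cup\partial S$ do not change it. Over the whole run, $\varphi$ falls by at most $\ell|Y|$. Therefore

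$$\sum_C\sum_{x\in C}\mathcal E_x(\nu_C,\varphi)\le2k\ell\big(|Y|+t(\partial S)\big). \tag{6}$$

For $s>0$, let $f^s$ be the result of averaging $f$ over independent flips of the variables, each with probability $q=(1-e^{-2s})/2$. Then

$$\frac{\partial}{\partial s}f^s(\sigma)=\sum_x\big(f^s(\sigma^x)-f^s(\sigma)\big).$$

This averaging is symmetric and commutes with flips, so $\mathcal E_x(f^s,g)=\mathcal E_x(f,g^s)$. It also preserves a bound on changes along edges. Hence (6) holds with $\nu_C^s$ in place of $\nu_C$.

Put $\mu^s=\sum_C\nu_C^s$. The values of $\mu^s$ at the two ends of an edge have ratio at most $(1-q)/q$. We may therefore take $\varphi=\ln\mu^s$ and $\ell(s)=\ln((1-q)/q)$, obtaining

$$Z(s):=\sum_C\sum_{x\in C}\mathcal E_x(\nu_C^s,\ln\mu^s)\le2k\,\ell(s)\big(|Y|+t(\partial S)\big). \tag{7}$$

Now define

$$J(s)=\sum_C\sum_\sigma\nu_C^s(\sigma)\ln\frac{\nu_C^s(\sigma)}{\mu^s(\sigma)}.$$

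This is never positive. As $s\to\infty$, it tends to $\sum_Ct_C\ln(t_C/t(S))$, which is at least $-t(S)\ln|S|$. So

$$\int_0^\infty-J'(s)\,ds\le t(S)\ln|S|. \tag{8}$$

Differentiating gives

$$-J'(s)=\sum_{x\in Y}\Big(\sum_C\mathcal E_x(\nu_C^s,\ln\nu_C^s)-\mathcal E_x(\mu^s,\ln\mu^s)\Big). \tag{9}$$

If $x\in C$, the values of $\nu_C^s$ on each edge in direction $x$ are in the ratio $(1-q):q$. Thus

$$\mathcal E_x(\nu_C^s,\ln\nu_C^s)=t_C(1-2q)\,\ell(s). \tag{10}$$

For the remaining terms, we claim that

$$\sum_{C\not\ni x}\mathcal E_x(\nu_C^s,\ln\nu_C^s)\ge\mathcal E_x(\mu^s,\ln\mu^s)-2\sum_{C\ni x}\mathcal E_x(\nu_C^s,\ln\mu^s). \tag{11}$$

We check this one edge at a time. Let $(w,w')$ be the values of $\mu^s$ on the edge, let $(\alpha,\alpha')$ be those of $\sum_{C\ni x}\nu_C^s$, and put $\lambda=\ln(w/w')$. The function $G(b,b')=(b-b')\ln(b/b')$ is convex and homogeneous of degree one. It therefore lies above its tangent at $(w,w')$:

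$$G(b,b')\ge(\lambda+1-e^{-\lambda})\,b+(-\lambda+1-e^{\lambda})\,b'.$$

Apply this to each $\nu_C^s$ with $x\notin C$. Their values sum to $(w-\alpha,w'-\alpha')$, so the edge contributes at least

$$G(w,w')-(\lambda+1-e^{-\lambda})\,\alpha-(-\lambda+1-e^{\lambda})\,\alpha'$$

to the left side of (11). Since $1-e^{-\lambda}\le\lambda$ and $1-e^\lambda\le-\lambda$, this is at least $G(w,w')-2\lambda(\alpha-\alpha')$, the edge's contribution to the right side.

Equations (9)–(11) give

$$-J'(s)\ge k\,t(S)(1-2q)\,\ell(s)-2Z(s).$$

Because $dq/ds=1-2q$, we have

$$\int_0^\infty(1-2q)\,\ell(s)\,ds=\int_0^{1/2}\ln\frac{1-q}q\,dq=\ln2.$$

Also $\ell(s)=2\sum_{j\text{ odd}}e^{-2js}/j$, whose integral is $\pi^2/8$. Integrating and using (7) and (8),

$$t(S)\big(k\ln2-\ln|S|\big)\le\frac{\pi^2}2\,k\big(|Y|+t(\partial S)\big).$$

The left side is at least $\varepsilon k\,t(S)\ln2$, and $\pi^2/(2\ln2)<8$. □

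To finish the proof of Theorem 4.4, put $y=\min(n,k2^k)$ and $r=\lceil16k/\varepsilon\rceil$. Choose a nogood for which $t_C$ takes its largest value $\tau$, and let $B_j$ be the set of nogoods within distance $j$ of it. For $j\le r$, the lemma applies to $B_j$ with $|Y|\le y$. Since $B_{j+1}=B_j\cup\partial B_j$, it gives

$$t(B_{j+1})-\frac{8y}\varepsilon\ge\Big(1+\frac\varepsilon8\Big)\Big(t(B_j)-\frac{8y}\varepsilon\Big).$$

Now $(1+\varepsilon/8)^r\ge4^k$. If $\tau>16y/\varepsilon$, it follows that $t(B_r)>4^k\tau/2\ge2^k\tau$, contradicting $t(B_r)\le|B_r|\,\tau$. Hence $\tau\le16y/\varepsilon$ for every $N$. □

**Corollary 4.5** *The bound for grids.*

**Proof.** The nogoods within distance $r=\lceil32k/\varepsilon\rceil$ of a given nogood use $O((rk^c)^g)$ variables. Each variable occurs in at most $D$ nogoods. For large $k$, there are therefore at most $2^{(1-\varepsilon/2)k}$ such nogoods, and Theorem 4.4 applies with $\varepsilon/2$. For fixed $k$, use $m\le Dn/k$. □

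**Theorem 4.7** *Under (1), the marking rule makes at most $\sum_C|C|\,u_C$ expected backtracks.*

**Proof.** Let $X_{x,1},X_{x,2},\dots$ be the independent values successively drawn for $x$. Call a backtrack a *marking* if it marks the values of its constraint. A value is marked at most once, and is erased only after it has been marked. Consequently the $j$th marking that involves $x$ sees precisely the value $X_{x,j}$.

Call a trace *confirmed* if every entry is violated when, for each $x$, the $j$th entry containing $x$ is given the value $X_{x,j}$. Different entries use different draws, so a fixed trace is confirmed with probability equal to the product of $p_C$ over its entries.

Take a marking of $C$, together with all earlier markings that can be reached from it by repeatedly passing to an earlier overlapping marking. They form a trace rooted at $C$. For each variable, this trace contains an initial segment of that variable's markings, so it is confirmed. Different markings of $C$ give different traces, since they contain different numbers of copies of $C$.

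By Lemma A.1 with $z_C=p_C$, the expected number of markings of $C$ is at most $u_C$. Each marking marks $|C|$ values and each backtrack erases one marked value, which proves the first bound.

If $ep_CD\le1$ for every $C$, take $u_C=1/D$. Each variable occurs in at most $D$ constraints, so $\sum_C|C|/D\le n$. □

## References

Achlioptas, D., Iliopoulos, F., & Sinclair, A. (2019). Beyond the Lovász local lemma: Point to set correlations and their algorithmic applications. In *Proc. FOCS*. arXiv:1805.02026.

Alekhnovich, M., & Ben-Sasson, E. (2007). Linear upper bounds for random walk on small density random 3-CNFs. *SIAM Journal on Computing*, 36.

Alekhnovich, M., Hirsch, E. A., & Itsykson, D. (2005). Exponential lower bounds for the running time of DPLL algorithms on satisfiable formulas. *Journal of Automated Reasoning*, 35.

Baker, A. B. (1994). The hazards of fancy backtracking. In *Proc. AAAI*.

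Bakry, D., & Émery, M. (1985). Diffusions hypercontractives. In *Séminaire de Probabilités XIX*. Springer.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow: Resolution made simple. *Journal of the ACM*, 48.

Cartier, P., & Foata, D. (1969). *Problèmes combinatoires de commutation et réarrangements*. Springer.

Coja-Oghlan, A., & Frieze, A. (2014). Analyzing Walksat on random formulas. *SIAM Journal on Computing*, 43.

Coutelier, R., Hader, T., & Kovács, L. (2026). Generalizing CDCL with graph backtracking. arXiv:2605.28220.

Erdős, P., & Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*. North-Holland.

Fiat, A., Karp, R. M., Luby, M., McGeoch, L. A., Sleator, D. D., & Young, N. E. (1991). Competitive paging algorithms. *Journal of Algorithms*, 12.

Ginsberg, M. L. (1993). Dynamic backtracking. *Journal of Artificial Intelligence Research*, 1, 25–46.

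Ginsberg, M. L., & McAllester, D. A. (1994). GSAT and dynamic backtracking. In *Proc. KR*.

Harris, D. G., & Srinivasan, A. (2019). The Moser–Tardos framework with partial resampling. *Journal of the ACM*, 66.

Kolipaka, K., & Szegedy, M. (2011). Moser and Tardos meet Lovász. In *Proc. STOC*.

Moser, R. A. (2009). A constructive proof of the Lovász local lemma. In *Proc. STOC*. arXiv:0810.4812.

Moser, R. A., & Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57.

Papadimitriou, C. H. (1991). On selecting a satisfying truth assignment. In *Proc. FOCS*.

Prestwich, S. (2002). Combining the scalability of local search with the pruning techniques of systematic search. *Annals of Operations Research*, 115.

Selman, B., Kautz, H. A., & Cohen, B. (1994). Noise strategies for improving local search. In *Proc. AAAI*.

Urquhart, A. (1987). Hard examples for resolution. *Journal of the ACM*, 34.
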